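# PERIODIC SWEEPING BY A TRANSLATED CONVEX BODY IS ASYMPTOTICALLY REGULAR IN DIMENSION FOUR, BUT NEED NOT BE IN DIMENSION FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke proved that a composition of finitely many projections onto closed convex sets is asymptotically regular. We study the continuous counterpart, the period map $T$ of Moreau's sweeping process. Let a closed convex set with nonempty interior, possibly unbounded, be translated along a continuous loop in $\mathbb R^d$. If $d\le4$, then $T$ is asymptotically regular. If $d\ge5$, this holds for all such sets and all $\alpha$-Hölder loops if and only if $\alpha\ge1-1/(d-2)$. In dimension five, $T^2$ is always asymptotically regular; from dimension six on, no power of $T$ need be. In Hilbert space, we extend Bauschke's theorem to finite compositions of sweeps by Lipschitz families of sections of convex sets, along almost everywhere differentiable Lipschitz paths. None of these theorems assumes that a periodic solution exists.

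2020 *Mathematics Subject Classification.* Primary 47H09, 34G25; Secondary 47J40, 52A20.

## 1. The problem

Throughout,

$$\boxed{X\text{ is a real Hilbert space, and each }C(t)\text{ is a nonempty closed convex subset of }X.}$$

A map $T$ is *asymptotically regular* if $T^kx-T^{k+1}x\to0$ for every $x$. Settling the zero displacement conjecture, Bauschke [4] showed that every finite composition of projections onto nonempty closed convex sets has this property, even when it has no fixed point. Later work added rates [11], averaged maps [5] and a description of the cycles [1], always for finitely many factors. We ask what happens when there is a continuum of factors.

Projecting successively onto $C(t_1),C(t_2),\dots$ along finer and finer partitions leads to Moreau's *sweeping process* [14]. A *solution* is a continuous path $x$, of bounded variation on bounded intervals, such that $x(t)\in C(t)$ for all $t$ and

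$$\boxed{-\frac{dx}{|dx|}(t)\in N_{C(t)}(x(t))\quad\text{for }|dx|\text{-almost every }t.}$$

Here $N$ denotes the normal cone. If $C(t+1)=C(t)$, the composition of projections is replaced by the *period map*

$$\boxed{T:C(0)\to C(0):x(0)\mapsto x(1).}$$

Some restriction on the motion is needed. For a segment that makes half a turn about its midpoint, $T$ is a reflection. For the tangent line running once around the unit circle, $T$ is a translation of length $2\pi$. (Compare [10].) The basic motion without rotation is

$$\boxed{C(t)=Z+c(t),}$$

where $Z$ is a fixed closed convex set and $c$ is a *loop*, that is, a continuous $1$-periodic path. This process is the play operator of hysteresis theory [12] and the Skorokhod problem of probability theory [16].

Our main results decide when its period map is asymptotically regular. Let $Z$ range over all closed convex subsets of $\mathbb R^d$ with nonempty interior, bounded or not, and let $0<\alpha\le1$. Theorems 3.2 and 3.3 give the following.

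| | $T$ is always asymptotically regular | $T^2$ is always asymptotically regular |
|---|---|---|
| continuous loops | iff $d\le4$ | iff $d\le5$ |
| $\alpha$-Hölder loops, in the remaining dimensions | iff $\alpha\ge1-\frac1{d-2}$ | iff $\alpha\ge1-\frac1{d-3}$ |

Outside the range of the last column, $T$ can rotate a disc by an irrational multiple of $\pi$.

The critical exponents tend to $1$ as $d\to\infty$. Theorem 3.5 shows that the exponent $1$ suffices in every Hilbert space. That theorem also allows the sets to change shape, as Lipschitz sections of a fixed convex set, and to make finitely many arbitrary jumps. It therefore contains the theorem of [4].

The expectation that cyclic loading produces a periodic response goes back to the theory of plasticity [8]. Suppose that $c$ has a square integrable derivative and that a periodic solution exists. Then Baillon and Haraux [2] showed that every solution approaches a periodic one weakly. Krejčí [12] treats absolutely continuous loops. For bounded sets in finite dimensions, there are extensions to intersections of translates [9] and to moving polyhedra [7]. All these results concern motions of finite length. We know of no earlier work in which the answer depends on the dimension or on a Hölder exponent.

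The thresholds come from Sard's theorem. If translations of $Z$ turn a segment without shortening it, then the distance travelled by its endpoints behaves like a function on a subset of $\mathbb R^{d-2}$ all of whose points are critical. A borderline form of Sard's theorem [3] forbids this in the stated range. Outside that range, a construction in the spirit of Whitney [17] makes it happen.

## 2. Preliminaries

For two solutions $x$ and $y$, the chain rule gives

$$d\|x-y\|^2=2\langle x-y,dx\rangle+2\langle y-x,dy\rangle\le0.\tag{2.1}$$

Thus a solution is determined by its initial point, and $T$ is nonexpansive. We write $\ell(x)$ for the length of $x$ on $[0,1]$.

**Fact 2.1.** *A solution starts from every point of $C(0)$ in each of the following cases.*

(i) (Moreau [14]) *The map $t\mapsto C(t)$ is Lipschitz for the Hausdorff distance. The solutions are then Lipschitz with the same constant.*

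(ii) (Tanaka [16]) *$X=\mathbb R^d$ and $C(t)=Z+c(t)$, where $Z$ has nonempty interior and $c$ is continuous.*

A nonexpansive map $S$ is *strongly nonexpansive* if $(x_k-y_k)-(Sx_k-Sy_k)\to0$ for all sequences with $x_k-y_k$ bounded and $\|x_k-y_k\|-\|Sx_k-Sy_k\|\to0$.

**Fact 2.2** (Bruck–Reich [6])**.** *Projections are strongly nonexpansive, and so are finite compositions of strongly nonexpansive maps. If $S:X\to X$ is strongly nonexpansive, then $S^kx-S^{k+1}x$ converges in norm for every $x$.*

Let $X=\mathbb R^d$ and $C(t)=Z+c(t)$ with $c$ continuous. A continuous path $x$ of bounded variation with $x(t)-c(t)\in Z$ is a solution if and only if

$$\int_t^{t'}\langle x-c-z,dx\rangle\le0\qquad\text{for all }z\in Z\text{ and }t<t'.\tag{2.2}$$

For the "if" part, let $z$ run through a countable dense subset of $Z$.

The next estimate takes the place of the Brézis–Haraux theorem in [4].

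**Proposition 2.3.** *In the situation of Fact 2.1(ii), there are $r,\kappa>0$ such that every solution on $[0,1]$ satisfies:*

(i) $\|x(t')-x(t)\|^2\le2\ell(x)\max_{[t,t']}\|c-c(t)\|$ *for* $t<t'$;

(ii) $\|x(1)\|^2+r\ell(x)\le\|x(0)\|^2+\kappa$.

*Proof.* (i): Taking $z=x(t)-c(t)$ in (2.2), we get

$$\|x(t')-x(t)\|^2=2\int_t^{t'}\langle x-x(t),dx\rangle\le2\int_t^{t'}\langle c-c(t),dx\rangle.$$

(ii): Let $Z$ contain a ball of radius $2r$. There are a partition $0=t_0<\dots<t_n=1$ and points $a_i$, independent of $x$, such that $C(t)$ contains the ball $B(a_i,r)$ for $t_{i-1}\le t\le t_i$. On this interval, $\langle x-a_i,dx\rangle\le-r|dx|$. Integrating and summing gives

$$\|x(1)\|^2-\|x(0)\|^2+2r\ell(x)\le2\sum_{i=1}^n\langle a_i,x(t_i)-x(t_{i-1})\rangle.$$

By (i), the right side is at most $K\sqrt{\ell(x)}\le r\ell(x)+K^2/(4r)$, with $K$ independent of $x$. □

We need the following borderline case of Sard's theorem. The argument by points of density is known (compare Bates [3]), and we include it.

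**Proposition 2.4.** *Let $m\ge2$ and $E\subseteq\mathbb R$. Suppose that $y:E\to\mathbb R^m$ satisfies*

$$|s-s'|\le K\|y(s)-y(s')\|^m\qquad\text{for all }s,s'\in E.$$

*Then $E$ has Lebesgue measure zero.*

*Proof.* We may assume that $y$ is bounded. Its inverse extends to a function $f$ on the compact set $A=\operatorname{cl}y(E)$ with $|f(a)-f(a')|\le K\|a-a'\|^m$. Covering by cubes shows that $f$ maps null sets to null sets. It remains to consider the points of density of $A$.

Fix $n\ge1$. Each point of density $a$ has a radius $r_a\in(0,1)$ with the following property: if $a'\in A$ and $\|a'-a\|\le5r_a$, then every point of $[a,a']$ is within $\|a'-a\|/n$ of $A$. Such an $a'$ is joined to $a$ by $n$ steps in $A$, each of length at most $15r_a/n$. Hence

$$|f(a')-f(a)|\le Kn^{1-m}(15r_a)^m.$$

By Vitali's covering lemma, there are disjoint balls $B(a_i,r_{a_i})$ whose fivefold enlargements cover the points of density. The sum $\sum_i r_{a_i}^m$ is bounded independently of $n$. So the image of the points of density has outer measure $O(n^{1-m})$. Let $n\to\infty$. □

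In the opposite direction we have a construction of Whitney's type. A *gap* of a compact set $\Gamma\subseteq\mathbb R$ is a bounded component of its complement.

**Proposition 2.5.** *Let $m\ge3$ and $0<\alpha<1-1/m$. There exist*

- *a compact set $\Gamma\subseteq[0,1]$ containing $0$ and $1$,*
- *a nondecreasing $\alpha$-Hölder function $s$ from $[0,1]$ onto $[0,1]$ that is constant on each gap of $\Gamma$,*
- *a continuous map $\xi:\Gamma\to\mathbb R^m$ with $\int_\Gamma\xi\,ds=0$, and*
- *$\alpha$-Hölder maps $g:\Gamma\to\mathbb R^m$ and $h:\Gamma\to\mathbb R$,*

*such that*

$$h(t)-h(t')+\langle\xi(t),g(t)-g(t')\rangle\ge|s(t)-s(t')|\qquad\text{for all }t,t'\in\Gamma.\tag{2.3}$$

*Proof.* Put $D=2^m$. Since $2/D<1/2$ and $2/D<D^{-\alpha}$, we can choose $\rho,\beta\in(0,1/2)$ and $\tau\in(0,1/D)$ with

$$\rho\beta=1/D\qquad\text{and}\qquad\beta\le\tau^\alpha.$$

List the elements of $\{-1,1\}^m$ as $\epsilon_0,\dots,\epsilon_{D-1}$. To each sequence $(i_k)_{k\ge0}$ of digits in $\{0,\dots,D-1\}$ attach

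$$t=\frac{1-\tau}{D-1}\sum_k i_k\tau^k,\quad s=\sum_k\frac{i_k}{D^{k+1}},\quad \xi=(1-\rho)\sum_k\rho^k\epsilon_{i_k},\quad g=(1-\beta)\sum_k\beta^k\epsilon_{i_k}.$$

Let $\Gamma$ be the set of these $t$. If the digits of $t$ and $t'$ first differ in place $k$, then

$$|t-t'|\ge\frac{1-D\tau}{D-1}\tau^k,\qquad|s-s'|\le D^{-k}\le\beta^k,\qquad\|g-g'\|\le2\sqrt m\,\beta^k,$$

where primes denote values at $t'$. So $s$ and $g$ are $\alpha$-Hölder functions of $t$, and $\xi$ is continuous. The function $s$ is nondecreasing and takes equal values at the two ends of each gap; extend it accordingly. Each digit is uniformly distributed under $ds$, so $\int\xi\,ds=0$.

Let $\phi:[-1,1]\to[-1,1]$ send $(1-\rho)\sum\pm\rho^k$ to $(1-\beta)\sum\pm\beta^k$, with the same signs, and let it be affine on the gaps of the first Cantor set. Then $\phi$ is continuous and increasing. The function $\psi(\xi)=\sum_{l=1}^m\int_0^{\xi_l}\phi$ is convex, and $g=\nabla\psi(\xi)$. Put $h=\psi(\xi)-\langle\xi,g\rangle$. The left side of (2.3) equals

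$$\psi(\xi)-\psi(\xi')-\langle g',\xi-\xi'\rangle=\sum_{l=1}^m\int_{\xi'_l}^{\xi_l}\big(\phi(a)-\phi(\xi'_l)\big)\,da,$$

and every term of this sum is nonnegative.

For some $l$, the points $\xi_l$ and $\xi_l'$ are separated by a gap of length $2(1-2\rho)\rho^k$, over which $\phi$ rises by $2(1-2\beta)\beta^k$. The sum is therefore at least $\gamma D^{-k}\ge\gamma|s-s'|$, where $\gamma=2(1-2\rho)(1-2\beta)$. Dividing $g$ and $h$ by $\gamma$ gives (2.3). Finally, (2.3), used in both orders, yields $|h-h'|\le\sqrt m\,\|g-g'\|$. So $h$ is $\alpha$-Hölder. □

## 3. Main results

For an integer $j\ge1$ and a continuous path $c$ in $\mathbb R^d$, consider the hypothesis

$$\boxed{(\mathrm H_j)\qquad d\le j+3,\quad\text{or}\quad d\ge j+4\text{ and }c\text{ is Hölder with exponent }1-\tfrac1{d-j-1}.}$$

Under this hypothesis, translations cannot turn a $j$-dimensional simplex without deforming it.

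**Proposition 3.1.** *Let $Z\subseteq\mathbb R^d$ be closed and convex, possibly with empty interior, and let $c:[0,1]\to\mathbb R^d$ be continuous and satisfy $(\mathrm H_j)$. Let $x_0,\dots,x_j$ be solutions for $Z+c(t)$ with affinely independent initial points. If all the distances $\|x_a-x_b\|$ are constant, then all the differences $x_a-x_b$ are constant.*

*Proof.* Put $m=d-j-1$. Suppose, after relabelling, that $x_1-x_0$ is not constant.

`Step 1:` Parametrization by length.

The measure $\mu=\sum_a|dx_a|$ is finite and has no atoms. For $0\le s\le\mu([0,1])$, let $t(s)$ be the least $t$ with $\mu([0,t])=s$. The increasing map $t(\cdot)$ carries Lebesgue measure to $\mu$. Consequently $s\mapsto x_a(t(s))$ is $1$-Lipschitz. Put

$$z_a(s)=x_a(t(s))-c(t(s))\in Z.$$

For almost every $s$,

$$n_a(s):=-\frac d{ds}\,x_a(t(s))\in N_Z(z_a(s)).$$

The points $z_0(s),\dots,z_j(s)$ are the vertices of a $j$-dimensional simplex $F(s)\subseteq Z$.

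`Step 2:` For almost every $s$, each $n_a(s)$ is orthogonal to $F(s)$ and is normal to $Z$ at all points of $F(s)$.

Differentiating the constant $\|z_a-z_b\|^2$ gives $\langle n_a,z_a-z_b\rangle+\langle n_b,z_b-z_a\rangle=0$. Both terms are nonnegative, so both vanish.

`Step 3:` Put $w=z_1-z_0$, $v=n_0-n_1$ and $\nu=n_0+n_1$. There are a constant $K$ and a compact set $E$ of positive measure on which `Step 2` holds, $\nu$ is continuous, and

$$|t(s)-t(s')|\le K|s-s'|,\qquad|s-s'|\le K|\langle v(s),w(s')\rangle|\qquad(s,s'\in E).\tag{3.1}$$

The map $w$ is Lipschitz and not constant, and its derivative is $v$. So $v\ne0$ on a set of positive measure. At almost every point $s$ of this set, the monotone function $t(\cdot)$ has a finite derivative. Since $v(s)\perp w(s)$, we also have

$$\langle v(s),w(s')\rangle=\big(\|v(s)\|^2+o(1)\big)(s'-s)\qquad\text{as }s'\to s.$$

Hence there is an integer $K$, depending on $s$, such that both inequalities hold whenever $|s'-s|<1/K$. One value of $K$ serves on a set of positive measure. Intersect this set with a suitable short interval and apply Lusin's theorem.

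`Step 4:` Let $s,s'\in E$ and $z\in F(s)$. If all barycentric coordinates of $z'\in F(s')$ are at least $\theta>0$, then

$$\langle\nu(s),z-z'\rangle\ge\frac\theta K|s-s'|.\tag{3.2}$$

By `Step 2`, the numbers $\gamma_{ab}=\langle n_a(s),z-z_b(s')\rangle$ are nonnegative. The left side of (3.2) is thus at least

$$\theta(\gamma_{00}+\gamma_{01}+\gamma_{10}+\gamma_{11})\ge\theta|\gamma_{00}-\gamma_{01}-\gamma_{10}+\gamma_{11}|=\theta|\langle v(s),w(s')\rangle|.$$

Now use (3.1). In particular, $\nu$ does not vanish on $E$.

`Step 5:` After $E$ is replaced by a subset of positive measure, there are maps $\xi,g:E\to\mathbb R^m$ and a constant $K_1$ such that

$$|s-s'|\le K_1\langle\xi(s)-\xi(s'),g(s)-g(s')\rangle,\tag{3.3}$$

$$\|g(s)-g(s')\|\le K_1\big(|s-s'|+\|c(t(s))-c(t(s'))\|\big).\tag{3.4}$$

Fix a point of density $s_0\in E$. We shall intersect $E$ with a small neighbourhood of $s_0$. Let $\bar z$ be the barycentre of $F(s_0)$, and let $L$ be the $j$-dimensional subspace parallel to $F(s_0)$. Since $0\ne\nu(s_0)\perp L$, the subspace

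$$M=\big(L\oplus\mathbb R\nu(s_0)\big)^\perp$$

has dimension $m$. (If $m<0$, we already have a contradiction.)

By (3.1), the vertices $z_a$ are continuous on $E$. So, for $s\in E$ near $s_0$, the affine hull of $F(s)$ meets $\bar z+L^\perp$ in a single point $\zeta(s)$. This point depends smoothly on the vertices, and its barycentric coordinates are at least $1/(2j+2)$. Put

$$\hat\nu(s)=\frac{\nu(s)}{\langle\nu(s),\nu(s_0)\rangle}.$$

The denominator is close to $\|\nu(s_0)\|^2$. By (3.2), and because $\hat\nu(s')\in N_Z(\zeta(s'))$,

$$|s-s'|\le K_1\langle\hat\nu(s),\zeta(s)-\zeta(s')\rangle\le K_1\langle\hat\nu(s)-\hat\nu(s'),\zeta(s)-\zeta(s')\rangle.$$

In the last inner product, the first factor is orthogonal to $\nu(s_0)$ and the second is orthogonal to $L$. Only their components in $M$ contribute. Thus (3.3) holds for $\xi=P_M\hat\nu$ and $g=P_M\zeta$. Inequality (3.4) follows from the smooth dependence of $\zeta$ on the vertices, after increasing $K_1$.

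`Last Step:` $E$ has measure zero, which is a contradiction.

If $m\le2$, regard $y=\xi+g$ as a map into $\mathbb R^2$; this is Minty's parametrization. By (3.3),

$$|s-s'|\le\tfrac14K_1\|y(s)-y(s')\|^2.$$

If $m\ge3$, then $(\mathrm H_j)$, (3.1) and (3.4) give $\|g(s)-g(s')\|\le K_2|s-s'|^{1-1/m}$. By (3.3),

$$|s-s'|\le(K_1K_2)^m\|\xi(s)-\xi(s')\|^m.$$

In both cases, Proposition 2.4 applies. □

**Theorem 3.2.** *Let $Z\subseteq\mathbb R^d$ be closed and convex with nonempty interior, let $c$ be a loop, and let $T$ be the period map for $Z+c(t)$. If $j\in\{1,2\}$ and $(\mathrm H_j)$ holds, then $T^j$ is asymptotically regular.*

*Proof.* Let $x$ be a solution on $[0,\infty)$, and let $\ell_k$ be its length on $[k,k+1]$. For every integer $n\ge0$, the path $x(\cdot+n)$ is also a solution. By (2.1), the distance $\|x(t+n)-x(t)\|$ decreases to a limit $\rho_n$ as $t\to\infty$. We must show that $\rho_j=0$, and we may assume that $\rho_1>0$.

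`Step 1:` $\|x(k)\|^2+r(\ell_0+\dots+\ell_{k-1})\le\|x(0)\|^2+k\kappa$.

This is Proposition 2.3(ii), summed over $k$ periods.

`Step 2:` $\rho_2\ne2\rho_1$.

Otherwise the parallelogram law shows that the vectors $w_k=x(k+1)-x(k)$ satisfy $w_{k+1}-w_k\to0$. Then $\rho_n=n\rho_1$ for every $n$. But $\rho_n\le\|x(n)-x(0)\|=O(\sqrt n)$ by `Step 1`.

`Step 3:` There are a closed convex set $Z'$ and solutions $y_0,y_1,y_2$ for $Z'+c(t)$ on $[0,1]$ such that

$$\|y_a(t)-y_b(t)\|=\rho_{|a-b|}\ \text{ for all }t,\qquad y_0(1)=y_1(0),\qquad y_1(1)=y_2(0).$$

By `Step 1`, the sum $\ell_k+\ell_{k+1}+\ell_{k+2}$ is bounded along a subsequence. The paths

$$y_a^k(t)=x(k+a+t)-x(k)\qquad(a=0,1,2)$$

are solutions for $(Z-x(k))+c(t)$. Along the subsequence they are uniformly bounded and have bounded lengths. They are equicontinuous by Proposition 2.3(i). So we may assume that they converge uniformly to continuous paths $y_a$ of bounded variation. These limits satisfy the displayed identities.

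Let $Z'$ be the closed convex hull of all the points $y_b(u)-c(u)$. Inequality (2.2) holds for the path $y_a^k$ and the point $z=y_b^k(u)-c(u)$. It passes to the limit, because the convergence is uniform and the lengths are bounded. Being affine and continuous in $z$, it then holds for $y_a$ and every $z\in Z'$.

`Last Step:` $\rho_j=0$.

Put $q_a=y_a(0)$. If $q_0,\dots,q_j$ were affinely independent, then $y_1-y_0$ would be constant by Proposition 3.1. This would give $q_2-q_1=q_1-q_0$, hence $\rho_2=2\rho_1$, contrary to `Step 2`. So these points are affinely dependent.

For $j=1$, this contradicts $\rho_1>0$. For $j=2$, the three points are collinear and $\|q_1-q_0\|=\|q_2-q_1\|=\rho_1$. Hence $\rho_2\in\{0,2\rho_1\}$, and `Step 2` leaves only $\rho_2=0$. □

Neither the dimensions nor the exponents in Theorem 3.2 can be improved. We shall carry a segment or a disc around a closed chain of rigid moves. Lytchak and Petrunin [13] used such chains to obtain a reflection and an irrational rotation from three projections in a Hadamard space. Here the moves have to be produced by translating a single convex body in Euclidean space.

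**Theorem 3.3.** *Let $j\in\{1,2\}$, $d\ge j+4$ and $0<\alpha<1-1/(d-j-1)$. There are a compact convex set $Z\subseteq\mathbb R^d$ with nonempty interior and an $\alpha$-Hölder loop $c$ whose period map $T$ has the following property.*

(i) *If $j=1$, then $T$ reflects a nondegenerate segment about its midpoint. In particular, $T$ is not asymptotically regular.*

(ii) *If $j=2$, then $T$ rotates a two-dimensional disc about its centre by an irrational multiple of $\pi$. In particular, no power of $T$ is asymptotically regular.*

*Proof.* Put $m=d-j-1\ge3$ and write $\mathbb R^d=\mathbb R^{j+1}\oplus\mathbb R^m$. Take $\Gamma,s,\xi,g,h$ from Proposition 2.5, with $\xi$ and $g$ taking values in the second summand.

`Step 1:` A closed chain of reflections.

Given unit vectors $u_0,u_1,\dots,u_N=u_0$ in $\mathbb R^{j+1}$, put $a_i=u_{i-1}-u_i$. Let $R_i$ be the reflection of $\mathbb R^{j+1}$ in $a_i^\perp$; it exchanges $u_{i-1}$ and $u_i$. Then $U=R_N\cdots R_1$ fixes $u_0$. We shall arrange that

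$$\langle u,a_i\rangle>\langle u,a_l\rangle\qquad\text{for }u\in\{u_{i-1},-u_i\}\text{ and }l\ne i.\tag{3.5}$$

For $j=1$, take $N=3$ and the vertices of an equilateral triangle. The left side of (3.5) is $3/2$, and the right side is $0$ or $-3/2$. Since $\det U=-1$, we have $U=-I$ on $u_0^\perp$.

For $j=2$, take $N=4$ and

$$u_i=\Big(\sqrt{1-\lambda}\,\cos\tfrac{i\pi}2,\ \sqrt{1-\lambda}\,\sin\tfrac{i\pi}2,\ (-1)^i\sqrt\lambda\Big).$$

The left side of (3.5) is $1+\lambda$, and the right side is $\pm(1-3\lambda)$ or $-1-\lambda$. So (3.5) holds for $0<\lambda<1$. The map $U$ is a rotation about $u_0$ that depends continuously on $\lambda\in[0,1)$. It is the identity for $\lambda=0$. For $\lambda=1/3$, the $u_i$ form a regular tetrahedron and $U$ permutes $u_1,u_2,u_3$ cyclically. We can thus fix $\lambda\in(0,1/3)$ for which the angle of $U$ is an irrational multiple of $\pi$.

In both cases, there are $\theta\in(0,\pi/2)$ and orthonormal pairs $f_i,f_i'$ in $\mathbb R^{j+1}$ with

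$$u_{i-1}=\cos\theta\,f_i+\sin\theta\,f_i',\qquad u_i=-\cos\theta\,f_i+\sin\theta\,f_i'.$$

`Step 2:` The $i$th move.

For small $\eta>0$ and $0\le t\le1$, define

$$y_i(t)=\sin\theta\Big(f_i-2\int_0^t(f_i+\eta\xi)\,ds\Big),\qquad w_i=y_i-\sqrt{1-\|y_i\|^2}\,f_i'.$$

We take $\eta$ so small that $\|y_i\|<1$ on $[0,1]$. Then $w_i$ is a path of unit vectors, constant on the gaps of $\Gamma$. The chain rule gives

$$dw_i=-2\sin\theta\;n_i\,ds,\qquad\text{where}\quad n_i=f_i+\eta\xi+\frac{\langle y_i,f_i+\eta\xi\rangle}{\sqrt{1-\|y_i\|^2}}\,f_i'\quad\text{on }\Gamma.\tag{3.6}$$

Note that $n_i(t)\perp w_i(t)$. Because $\int\xi\,ds=0$,

$$w_i(0)=\sin\theta\,f_i-\cos\theta\,f_i',\qquad w_i(1)=-\sin\theta\,f_i-\cos\theta\,f_i'=R_iw_i(0).$$

Let $0<\varepsilon<\min\{1,\cot\theta\}$, and let $B_i$ be the closed ball of radius $\varepsilon$ about $0$ in $\mathbb R^{j+1}\cap u_i^\perp$. For $b\in B_{i-1}$, put

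$$o_i(t)=u_{i-1}+\cot\theta\,\big(w_i(t)-w_i(0)\big),\qquad W_i(t)b=b+\langle b,w_i(0)\rangle\big(w_i(t)-w_i(0)\big).$$

The vector $b-\langle b,w_i(0)\rangle w_i(0)$ is orthogonal to $f_i$, $f_i'$ and $\mathbb R^m$. Hence $\|W_i(t)b\|=\|b\|$, and

$$W_i(t)b\perp n_i(t)\qquad(t\in\Gamma).\tag{3.7}$$

The path $o_i+W_ib$ runs from $u_{i-1}+b$ to $u_i+R_ib$. By (3.6),

$$-d(o_i+W_ib)=2\sin\theta\,\big(\cot\theta+\langle b,w_i(0)\rangle\big)\,n_i\,ds,\tag{3.8}$$

and the scalar factor is positive.

`Step 3:` For small $\eta$ there is $\gamma>0$ such that

$$\langle n_i(t),a_i-a_l\rangle\ge\gamma\quad(l\ne i)\qquad\text{and}\qquad\langle n_i(t),a_i\rangle\ge\gamma/2,\qquad\text{for all }t\in\Gamma.$$

As $\eta\to0$, the vector $n_i(t)$ tends uniformly to $f_i+\tan\varphi\,f_i'$, where $|\varphi|\le\theta$ and $\sin\varphi=(1-2s(t))\sin\theta$. After multiplication by $\cos\theta$, this limit lies on the segment $[u_{i-1},-u_i]$. So the first inequality follows from (3.5). The second follows by summing over $l\ne i$, since $\sum_la_l=0$. We now fix $\eta$.

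`Step 4:` The convex body.

For a large constant $\Lambda$ and $t\in\Gamma$, put

$$e_i(t)=\Lambda a_i+h(t)f_i+g(t)/\eta.$$

Let $Z$ be the convex hull of the closed unit ball of $\mathbb R^d$ and all the points

$$e_i(t)+W_i(t)b\qquad(1\le i\le N,\ t\in\Gamma,\ b\in B_{i-1}).$$

This set is compact and has nonempty interior. We claim that, if $\varepsilon$ is small and $\Lambda$ is large, then

$$n_i(t)\in N_Z\big(e_i(t)+W_i(t)b\big)\qquad(t\in\Gamma,\ b\in B_{i-1}).\tag{3.9}$$

By (3.7), it suffices to show that $\langle n_i(t),e_i(t)-z\rangle\ge0$ for each of the points $z$ that generate $Z$. If $z$ lies in the unit ball or has an index $l\ne i$, this holds for large $\Lambda$ by `Step 3`. Indeed, all terms not containing $\Lambda$ are bounded independently of $\Lambda$ and $\varepsilon$.

Now let $z=e_i(t')+W_i(t')b'$. By (2.3),

$$\langle n_i(t),e_i(t)-e_i(t')\rangle=h(t)-h(t')+\langle\xi(t),g(t)-g(t')\rangle\ge|s(t)-s(t')|.$$

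By (3.7) and (3.6),

$$|\langle n_i(t),W_i(t')b'\rangle|=|\langle n_i(t),W_i(t')b'-W_i(t)b'\rangle|\le2\varepsilon\max_\Gamma\|n_i\|^2\,|s(t)-s(t')|.$$

This proves (3.9) for small $\varepsilon$.

`Last Step:` The loop.

Extend each $e_i$ affinely over the gaps of $\Gamma$; it remains $\alpha$-Hölder. The path $o_i$ is $\alpha$-Hölder by (3.6), because $s$ is. For $i=1,\dots,N$ in turn, let $c$ perform two motions:

- first follow $o_i(t)-e_i(t)$ for $0\le t\le1$;
- then move at constant speed along the segment from $u_i-e_i(1)$ to $u_i-e_{i+1}(0)$, where $e_{N+1}=e_1$.

After rescaling time, $c$ is an $\alpha$-Hölder loop.

Let $b\in B_{i-1}$. Consider the path $x$ that equals $o_i+W_ib$ during the first motion and rests at $u_i+R_ib$ during the second. For $t\in\Gamma$ in the first motion, $x-c$ is one of the generating points of $Z$. On a gap, and during the second motion, $x-c$ moves along a segment between two generating points. So $x-c$ stays in $Z$. The measure $ds$ is carried by $\Gamma$, so (3.8) and (3.9) show that $x$ is a solution.

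Since $R_iB_{i-1}=B_i$, these solutions can be joined. We obtain

$$T(u_0+b)=u_0+Ub\qquad\text{for all }b\in B_0,$$

and `Step 1` completes the proof. □

*Remark 3.4.* In Theorem 3.2, any cluster point of an orbit of $T$ is a fixed point of $T^j$. By (2.1), either $\|x(k)\|\to\infty$, or $x(t)-\bar x(t)\to0$ for a solution $\bar x$ of period $j$. For bounded $Z$ and continuous loops, the picture is thus as follows.

- For $d\le4$, every solution approaches one of period $1$.
- For $d=5$, every solution approaches one of period $1$ or $2$, and least period $2$ occurs.
- For $d\ge6$, a solution need not approach a solution of any integer period.

The process is invariant under changes of time. So the $\alpha$-Hölder condition in $(\mathrm H_j)$ may be replaced by finiteness of the $1/\alpha$-variation over one period.

We return to an arbitrary Hilbert space $X$. Let $Y$ be a Banach space, and let $G\subseteq X\times Y$ be closed and convex, with sections $G_y=\{x:(x,y)\in G\}$. Assume that

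- $p:[0,1]\to Y$ is Lipschitz and differentiable almost everywhere (the latter is automatic if $Y$ is reflexive), and
- on a neighbourhood of $p([0,1])$, the sections are nonempty and $y\mapsto G_y$ is Lipschitz for the Hausdorff distance.

Put $C(t)=G_{p(t)}$. The associated *regular sweep* $S:X\to X$ projects a point onto $C(0)$ and then follows the solution until time $1$. The choice $G=C\times Y$ gives the projection onto $C$. The choice $Y=X$ and $G=\{(x,y):x-y\in Z\}$ gives the Lipschitz translations of any nonempty closed convex set $Z$.

**Theorem 3.5.** *Every finite composition of regular sweeps in a Hilbert space is asymptotically regular.*

*Proof.* We first consider one regular sweep $S$. Let $L$ be a Lipschitz constant of $y\mapsto G_y$, and let $\lambda$ be one of $p$. Solutions have speed at most $L\lambda$ by Fact 2.1(i). Extend $p$ and all solutions by constants for $t\ge1$. For $h>0$, set

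$$(Av)(t)=\frac1h\int_t^{t+h}v,\qquad\omega(h)=L^2\lambda\int_0^1\Big\|\frac{p(t+h)-p(t)}h-\dot p(t)\Big\|\,dt.$$

The operator $A$ has norm at most $1$ on $L^2(0,\infty;X)$. By dominated convergence, $\omega(h)\to0$ as $h\to0$.

`Step 1:` There is $\kappa$ such that $\|Sx\|^2\le\|x\|^2+\kappa$ for all $x$.

Fix $a\in C(0)$, and let $q=P_{C(0)}x$ and $u=x-q$. Then $\langle u,q\rangle\ge\langle u,a\rangle$, so

$$\|x\|^2\ge\|q\|^2+2\langle u,a\rangle+\|u\|^2\ge\|q\|^2-\|a\|^2.$$

Along a solution, $\langle\dot x,x\rangle\le\langle\dot x,P_{C(t)}0\rangle\le L\lambda\max_t\|P_{C(t)}0\|$. Integrating gives the claim.

`Step 2:` If $x_1,x_2$ are solutions with velocities $v_1,v_2$, then

$$\|v_1\|_{L^2}^2-\langle v_1,Av_2\rangle_{L^2}\le\frac1h\int_0^1\langle v_1,x_2-x_1\rangle\,dt+\omega(h).$$

Fix $t\in(0,1)$ at which $x_1$ and $p$ are differentiable and $-v_1(t)\in N_{C(t)}(x_1(t))$. The function $y\mapsto\sup_{x\in G_y}\langle-v_1(t),x\rangle$ is concave. Near $p(t)$ it is finite and $L\|v_1(t)\|$-Lipschitz. So it has a supergradient $y^*$ at $p(t)$ with $\|y^*\|\le L^2\lambda$. This means that

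$$-\langle v_1(t),x-x_1(t)\rangle\le\langle y^*,y-p(t)\rangle\qquad\text{for all }(x,y)\in G.$$

Inserting $(x_1(t'),p(t'))$ and letting $t'\to t$ from both sides gives $\langle y^*,\dot p(t)\rangle=-\|v_1(t)\|^2$. Inserting $(x_2(t+h),p(t+h))$ then gives, at time $t$,

$$\|v_1\|^2-\langle v_1,Av_2\rangle\le\frac1h\langle v_1,x_2-x_1\rangle+\Big\langle y^*,\frac{p(t+h)-p(t)}h-\dot p(t)\Big\rangle.$$

Bound the last term using $\|y^*\|\le L^2\lambda$, and integrate.

`Step 3:` With $\delta=\|x_1(0)-x_2(0)\|^2-\|x_1(1)-x_2(1)\|^2$, we have

$$\|v_1-v_2\|_{L^2}^2\le\frac{2\delta}h+12\,\omega(h)\qquad\text{for every }h>0.\tag{3.10}$$

Add `Step 2` to the same inequality with the indices exchanged. The two integrals add up to $\delta/2$. Since $\|A\|\le1$,

$$\|v_1-Av_2\|_{L^2}^2+\|v_2-Av_1\|_{L^2}^2\le\frac\delta h+4\omega(h).$$

Applied to the pair $x_2,x_2$, this gives $\|v_2-Av_2\|_{L^2}^2\le2\omega(h)$. The triangle inequality now yields (3.10).

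`Step 4:` $S$ is strongly nonexpansive.

The change of $x_1-x_2$ over $[0,1]$ has norm at most $\|v_1-v_2\|_{L^2}$. By (3.10), this tends to $0$ with $\delta$, uniformly over all pairs of solutions. The initial projection is covered by Fact 2.2.

`Last Step:` A finite composition $T$ of regular sweeps is asymptotically regular.

We conclude as in [4]. By `Step 4` and Fact 2.2, the sequence $T^kx-T^{k+1}x$ converges to some $v$. Hence $T^kx/k\to-v$. But `Step 1` gives $\|T^kx\|=O(\sqrt k)$, so $v=0$. □

*Remark 3.6.* Consider a single regular sweep with $p(0)=p(1)$, and suppose that a $1$-periodic solution exists. By Opial's theorem [15], the orbits of an asymptotically regular nonexpansive map with a fixed point converge weakly to fixed points. So, for every solution $x$, the sequence $x(k)$ converges weakly to $\bar x(0)$ for some $1$-periodic solution $\bar x$. By (3.10), the velocities $\dot x(k+\cdot)$ converge to $\dot{\bar x}$ strongly in $L^2(0,1;X)$. For translations, this recovers the conclusion of [2].

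*Remark 3.7.* If $X$ is infinite-dimensional, then "Lipschitz" in Theorem 3.5 cannot be weakened to "$\alpha$-Hölder" for any $\alpha<1$, even for translations of a bounded set with nonempty interior. Apply Theorem 3.3 in a subspace of sufficiently large finite dimension, and take the product of $Z$ with the unit ball of the orthogonal complement.
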